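# A SHORT PROOF OF STRONG CONVERGENCE OF THE GENERAL VISCOSITY METHOD FOR A FAMILY OF SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

Eslamian and Nourouzi proved that a general viscosity iteration in a Hilbert space converges strongly to the solution of a variational inequality over the common fixed points of finitely many set-valued mappings. The associated best approximation operators are assumed to be quasi-nonexpansive and to satisfy a demiclosedness condition. We give a short, self-contained proof under the same hypotheses, by showing that every sufficiently late step either contracts the error or ends near the solution. The proof needs no preliminary bound on the whole sequence, no division into monotone and non-monotone cases, and no auxiliary lemma on real sequences.

**Keywords:** Variational inequality, Viscosity method, Strong convergence, Quasi-nonexpansive set-valued mapping.

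**MSC2020:** 47H09, 47H10, 47J25

## 1. Introduction

Let $H\neq\{0\}$ be a real Hilbert space, let $f:H\to H$ be a contraction with constant $b\in(0,1)$, and let $A$ be a bounded linear operator on $H$ which is strongly positive with coefficient $\overline\gamma>0$:

$$\langle Ax,x\rangle\ge\overline\gamma\|x\|^2,\qquad (x\in H).$$

Fix $0<\gamma<\overline\gamma/b$. Building on the viscosity method of Moudafi [1] and on the work of Xu [2] on quadratic minimization, Marino and Xu [3] studied the iteration

$$x_{n+1}=a_n\gamma fx_n+(I-a_nA)Tx_n,\qquad(n\ge0),$$

for a nonexpansive mapping $T$ with a fixed point. For suitable steps $a_n$, its limit solves the variational inequality for $A-\gamma f$ over the fixed points of $T$. Versions for single-valued quasi-nonexpansive mappings were obtained by Tian and Jin [4] and, for Moudafi's scheme, by Aoyama and Kohsaka [5].

Eslamian and Nourouzi [6, Theorem 2.1] treated a finite family of set-valued mappings. Their proof first bounds the iterates by induction and then distinguishes two cases, according to whether the error is eventually monotone. Both cases use a recursion

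$$d_{n+1}\le(1-\lambda_n)d_n+\lambda_n\delta_n \tag{1.1}$$

for the squared error, together with Xu's lemma [2]. The second case also uses the index sequence $\tau(n)$ of Maingé [7].

The shortest earlier route to such theorems that we know goes through a lemma of Saejung and Yotkaew [8], or a similar lemma of He and Yang [9]; see [10, Lemma 2.2 and Theorem 2.3] for an example. There the case distinction moves into the proof of the lemma. One must still bound the iterates, derive (1.1), and estimate $\limsup\delta_n$ along subsequences. Recent work on Halpern's iteration in $\mathbb R^n$ also uses a separate scalar lemma, proved by treating the lower limit and the oscillations in turn [11, Lemma 3.1].

In this paper we prove the theorem of [6] directly. Let $q$ be the solution and put $\mu=(\overline\gamma-\gamma b)/3$. Under the hypotheses of that theorem, we show that for each $\varepsilon>0$,

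$$\|x_{n+1}-q\|\le\max\{\varepsilon,\ (1-\mu a_n)\|x_n-q\|\}\qquad\text{for all large }n. \tag{1.2}$$

Convergence follows at once by iterating (1.2).

The idea of examining the steps at which descent fails is Maingé's [7], and the use of demiclosedness at a weak cluster point is standard. Our change is to count a step as a failure whenever it does not contract the error by the factor $1-\mu a_n$. At such a step $a_n$ cancels from the basic estimate. The resulting inequality supplies both the boundedness needed to take a weak limit and the contradiction in that limit. Thus a single weak limit argument suffices, and the boundedness induction, the recursion (1.1), the two cases and the scalar lemmas are all dispensed with.

We now fix the notation. The symbols $H,A,f,b,\gamma,\overline\gamma,\mu$ keep the meanings given above, $C$ is a nonempty closed convex subset of $H$, and $\rightharpoonup$ denotes weak convergence. We use only the following textbook facts.

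* A contraction of $H$ has exactly one fixed point.
* A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.
* The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and
$$z=P_Dx\iff z\in D\ \text{ and }\ \langle x-z,p-z\rangle\le0\ \text{ for all }p\in D. \tag{1.3}$$

Let $K(C)$ be the family of nonempty compact subsets of $C$, with the Hausdorff metric $\mathfrak h$. For $T:C\to K(C)$ put

$$F(T)=\{p\in C:p\in Tp\},\qquad P_Tx=\{z\in Tx:\|x-z\|=\operatorname{dist}(x,Tx)\}.$$

Then $P_Tx\in K(C)$, $F(P_T)=F(T)$, and $P_Tp=\{p\}$ for $p\in F(T)$.

**Definition 1.1.** Let $S:C\to K(C)$.

(i) $S$ is *quasi-nonexpansive* if it has a fixed point and $\mathfrak h(Sx,Sp)\le\|x-p\|$ whenever $x\in C$ and $p\in F(S)$.

(ii) $I-S$ is *demiclosed at zero* if $w\in Sw$ whenever $x_n\in C$, $x_n\rightharpoonup w$ and $\operatorname{dist}(x_n,Sx_n)\to0$.

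Since $P_Tp=\{p\}$ at fixed points, quasi-nonexpansiveness of $P_T$ gives

$$\|z-p\|\le\|x-p\|,\qquad(x\in C,\ z\in P_Tx,\ p\in F(T)). \tag{1.4}$$

## 2. Convergence of the general iterative process

We first record two known facts which identify the limit. The first is in [6], and we prove it by the half-space description of fixed point sets used by Bauschke and Combettes [12]. The second is the classical small-step argument for variational inequalities; see Lions and Stampacchia [13].

**Lemma 1.** *If $T:C\to K(C)$ and $P_T$ is quasi-nonexpansive, then $F(T)$ is closed and convex.*

*Proof.* A point $p\in C$ belongs to $F(T)$ if and only if $\|z-p\|\le\|x-p\|$ for all $x\in C$ and $z\in P_Tx$. Necessity is (1.4), and sufficiency follows by taking $x=p$. Each of these conditions can be written as $2\langle x-z,p\rangle\le\|x\|^2-\|z\|^2$, and so defines a closed convex set. □

**Lemma 2.** *For all sufficiently small $a>0$,*

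$$\|I-aA\|+a\gamma b\le(1-\mu a)^2<1. \tag{2.1}$$

*Moreover, each nonempty closed convex set $D\subset H$ contains exactly one point $q$ such that $\langle(A-\gamma f)q,x-q\rangle\ge0$ for all $x\in D$.*

*Proof.* Expanding $\|x-aAx\|^2$ gives $\|I-aA\|^2\le1-2a\overline\gamma+a^2\|A\|^2$. Since $t\le(1+t^2)/2$ for real $t$,

$$\|I-aA\|+a\gamma b\le1-3\mu a+\tfrac12a^2\|A\|^2,$$

which yields (2.1) for small $a$. For such $a$, the mapping $x\mapsto P_D(a\gamma fx+(I-aA)x)$ is a contraction of $H$. By (1.3), its fixed points are exactly the points $q$ in the statement. □

We use (2.1) in place of the estimate $\|I-aA\|\le1-a\overline\gamma$ quoted in [6], because the latter can fail when $A$ is not self-adjoint.

**Example 1.** On $\mathbb R^2$ let $A(s,t)=(s-t,s+t)$. Then $\langle Ax,x\rangle=\|x\|^2$, whereas $\|I-aA\|=\sqrt{(1-a)^2+a^2}>1-a$ for every $a>0$.

We come to the theorem of Eslamian and Nourouzi. The requirement $x_n\in C$ below is implicit in their statement, since otherwise $P_{T_i}x_n$ is undefined.

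**Theorem 2.1** ([6]). *Let $T_1,\dots,T_m:C\to K(C)$ satisfy $\mathcal F=\bigcap_{i=1}^mF(T_i)\ne\emptyset$. Assume that each $P_{T_i}$ is quasi-nonexpansive and each $I-P_{T_i}$ is demiclosed at zero. Let $f$ be a contraction of $H$ with constant $b\in(0,1)$, let $A$ be a strongly positive bounded linear operator with coefficient $\overline\gamma$, and let $0<\gamma<\overline\gamma/b$. Let $\{x_n\}\subset C$ satisfy*

$$\begin{cases}y_n=b_{n,0}x_n+\sum_{i=1}^mb_{n,i}z_{n,i},\qquad z_{n,i}\in P_{T_i}x_n,\\[2pt] x_{n+1}=a_n\gamma fx_n+(I-a_nA)y_n,\end{cases} \tag{2.2}$$

*for $n\ge0$, where*

(i) $a_n\in(0,1)$, $a_n\to0$ *and* $\sum_na_n=\infty$;

(ii) $\sum_{i=0}^mb_{n,i}=1$ *and* $b_{n,i}\ge c>0$ *for all $n$ and $0\le i\le m$.*

*Then $\{x_n\}$ converges strongly to the unique $q\in\mathcal F$ such that*

$$\langle(A-\gamma f)q,x-q\rangle\ge0,\qquad(x\in\mathcal F). \tag{2.3}$$

*Proof.* By Lemmas 1 and 2, $q$ exists and is unique. Put

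$$u=\gamma fq-Aq,\qquad s_n=\|x_n-q\|,\qquad\theta_n=1-\mu a_n,\qquad z_{n,0}=x_n.$$

After discarding finitely many terms, we may assume that every $a_n$ satisfies (2.1) and that $\theta_n\ge\frac12$.

Expanding the squares about $q$ and using (1.4), we get

$$\sum_{i=0}^mb_{n,i}\|z_{n,i}-y_n\|^2=\sum_{i=0}^mb_{n,i}\|z_{n,i}-q\|^2-\|y_n-q\|^2\le s_n^2-\|y_n-q\|^2. \tag{2.4}$$

In particular $\|y_n-q\|\le s_n$, so (2.1) gives

$$\|x_{n+1}-q-a_nu\|=\|a_n\gamma(fx_n-fq)+(I-a_nA)(y_n-q)\|\le\theta_n^2s_n. \tag{2.5}$$

Fix $\varepsilon>0$. We claim that the set

$$J=\{n:\ s_{n+1}>\max\{\varepsilon,\theta_ns_n\}\}$$

is finite. For $n\in J$, (2.5) and the Cauchy–Schwarz inequality give

$$s_{n+1}^2-a_n\langle u,x_{n+1}-q\rangle=\langle x_{n+1}-q-a_nu,\ x_{n+1}-q\rangle\le\theta_n^2s_ns_{n+1}\le\theta_ns_{n+1}^2. \tag{2.6}$$

Since $1-\theta_n=\mu a_n$, the step size cancels, leaving

$$\mu s_{n+1}^2\le\langle u,x_{n+1}-q\rangle,\qquad(n\in J). \tag{2.7}$$

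Hence $\|y_n-q\|\le s_n\le2s_{n+1}\le2\|u\|/\mu$ for $n\in J$.

Suppose that $J$ is infinite, and let $n\to\infty$ in $J$. As $x_n$ and $y_n$ stay bounded,

$$x_{n+1}-y_n=a_n(\gamma fx_n-Ay_n)\to0. \tag{2.8}$$

Together with $\theta_n\to1$, this shows that

$$s_n^2-\|y_n-q\|^2\le\theta_n^{-2}\|x_{n+1}-q\|^2-\|y_n-q\|^2\to0.$$

By (2.4) and (ii), $z_{n,i}-y_n\to0$ for $0\le i\le m$. Thus $x_n-y_n\to0$, and $\operatorname{dist}(x_n,P_{T_i}x_n)\le\|x_n-z_{n,i}\|\to0$ for $1\le i\le m$.

Along a subsequence of $J$ we have $x_n\rightharpoonup w$, and then $x_{n+1}\rightharpoonup w$ by (2.8). Demiclosedness gives $w\in\mathcal F$. Now (2.7) and (2.3) yield

$$0<\mu\varepsilon^2\le\langle u,w-q\rangle\le0,$$

a contradiction. This proves the claim.

Consequently there is $N$ such that $s_{n+1}\le\max\{\varepsilon,\theta_ns_n\}$ for all $n\ge N$. Iterating, we obtain

$$s_{n+1}\le\max\{\varepsilon,\ \theta_N\cdots\theta_n\,s_N\},\qquad(n\ge N).$$

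By (i), $\theta_N\cdots\theta_n\le e^{-\mu(a_N+\dots+a_n)}\to0$, so $s_n\le\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $x_n\to q$. □

**Remark 2.2.** The iterates (2.2) remain in $C$ automatically if $C=H$, or if $A=I$, $\gamma=1$ and $f(C)\subset C$. In general they need not. For instance, $C=[0,1]\subset\mathbb R$, $T_ix=\{x\}$, $A=I$, $\gamma=1$, $f\equiv2$ and $x_0=1$ give $x_1=1+a_0\notin C$. Projecting onto $C$ removes this difficulty, and the same proof applies.

**Corollary 1.** *Let the mappings and parameters be as in Theorem 2.1, and replace the second line of (2.2) by*

$$x_{n+1}=P_Cv_n,\qquad v_n=a_n\gamma fx_n+(I-a_nA)y_n.$$

*Then, for every $x_0\in C$, the sequence $\{x_n\}$ is well defined and converges strongly to the solution $q$ of (2.3).*

*Proof.* The update rule was used only in (2.5), (2.6) and (2.8). Estimate (2.5) now holds with $v_n$ in place of $x_{n+1}$. By (1.3), $s_{n+1}^2\le\langle v_n-q,x_{n+1}-q\rangle$. So the left side of (2.6) is at most $\langle v_n-q-a_nu,x_{n+1}-q\rangle\le\theta_n^2s_ns_{n+1}$, and (2.7) follows as before. Finally, $y_n\in C$ gives $\|x_{n+1}-y_n\|\le\|v_n-y_n\|=a_n\|\gamma fx_n-Ay_n\|$, which replaces (2.8). □

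### 2.1. Application

We finish with the minimization problem that motivates [3] and [6]. Only here is $A$ required to be self-adjoint.

**Corollary 2.** *In Theorem 2.1 or Corollary 1, suppose also that $A$ is self-adjoint and that $\gamma f$ is the gradient of a Fréchet differentiable function $h:H\to\mathbb R$. Then $\{x_n\}$ converges strongly to the unique minimizer over $\mathcal F$ of*

$$\Phi(x)=\tfrac12\langle Ax,x\rangle-h(x).$$

*Proof.* The gradient $\nabla\Phi=A-\gamma f$ satisfies $\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\ge3\mu\|x-y\|^2$. For $x\in\mathcal F$, this and (2.3) give

$$\Phi(x)-\Phi(q)=\int_0^1\langle\nabla\Phi(q+t(x-q)),x-q\rangle\,dt\ge\tfrac32\mu\|x-q\|^2.$$

Hence the limit $q$ is the unique minimizer. □
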